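# Downlink K-Flow Network Coding Without Exponential Complexity: Approximately Optimal Throughput With Varying Channel Quality and Rate Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station serves $K$ clients over a broadcast packet erasure channel with ACK feedback. Inter-session network coding (INC) can raise the throughput by a factor of order $K/\log K$, but the known schemes with this gain use exponentially many queues. We show that, if packets may be split, polynomial resources retain this gain up to an arbitrarily small power of $K$.

Our model allows i.i.d. time-varying channel quality, rate adaptation, and arbitrary correlation among the clients. Let $N$ be a sufficiently large common bound on $K$, on the numbers of packets arriving and sent per slot, and on the reciprocal of each client's best average reception probability. For every $\delta>0$, we give an online XOR scheme with polynomial packet length and polynomial expected delay that stabilizes the capacity region scaled by $N^{-\delta}$. With quasi-polynomial packet length, the loss drops to $O(\log N)$. Both guarantees hold even against a base station that foresees the erasures, and for that comparison a logarithmic loss is unavoidable in general.

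We also consider transmission in a fixed number $r$ of Block-ACK rounds. For independent receptions of probability $1/K$, the optimal coding gain over all codes is $K^{1-1/r+o(1)}$. The results are asymptotic and their constants are large.

## I. Introduction

The two-client downlink is well understood. For fixed channel quality, XORing overheard packets achieves capacity [2]. For varying channel quality, Kuo and Wang [1] attained the capacity region of [6] with seven XOR operations and a queue-length-based scheduler. Their new operation, PREMIXING, sends the sum of two fresh packets. The sum is useful whichever client hears it, and the follow-up transmission is chosen after the ACK. For larger systems they suggest coding within pairs of clients, without an optimality guarantee.

The following *benchmark channel* shows what is at stake. One packet is sent per slot, and each of $K$ clients receives it independently with probability $1/K$. Such a channel arises when the base station uses an aggressive modulation-and-coding scheme (MCS) that only a few clients decode at any one time.

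Uncoded transmission has sum throughput $1/K$ on this channel, whereas the sum capacity is of order $1/\log K$ [3], [4]. If each packet is used only by a preselected group of $g$ clients, the sum throughput is at most $g/K$. The schemes in [3]–[5] keep phases or queues for all subsets of a group. A polynomial number of queues therefore restricts them to $g=O(\log K)$, which forfeits almost the entire gain.

As in [1], the design problem has two parts. **Challenge 1** is to find coding operations that mix polynomially many sessions without tracking who overheard which combination. **Challenge 2** is to schedule these operations online, with polynomial delay, for unequal clients on a correlated and time-varying channel.

Our contributions are as follows. The size parameter $N$ is the one in the abstract and is defined precisely in Section II.

*Contribution 1:* We construct a multi-round XOR code whose packets can be assigned to a client *after* the ACKs arrive. Each packet carries the content of one cache in a caching scheme, and a client that hears it can become the owner of that cache. The resulting coded delivery message is not sent directly. It becomes the smaller library of the next round.

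*Contribution 2:* We combine this code with a scheduler that knows neither the arrival rates nor the distribution of the channel quality. For every channel in our model and all large $N$, the expected delay is at most $N^6$. The throughput is within a factor $N^\delta$ of capacity with packets of polynomial length, and within $O(\log N)$ with packets of quasi-polynomial length. On the benchmark channel, these two choices give a coding gain of $\Omega(K^{1-\delta})$ and a constant fraction of the sum capacity, respectively.

*Contribution 3:* We show that multiple rounds are necessary. On the benchmark channel, every code with a fixed number $r$ of Block-ACK rounds, linear or not, has gain $O(K^{1-1/r})$. Our code attains $K^{1-1/r-\delta}$ with polynomial packet length in $O(K\log K)$ slots.

**Organization of this work:** Section II gives the model and an outer bound. Sections III and IV address the two challenges. Section V proves the main result, Proposition 4, and then treats Block ACKs.

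**Related results:** For fixed channel quality, [3], [4] determine the capacity for three clients and for certain symmetric or fair $K$-client settings. Reference [5] gives dynamic XOR policies for $K$ clients and proves optimality for four clients with i.i.d. erasures. Varying channels with two clients are treated in [1], [6], [7]. Kannan and Viswanath [8] showed that for i.i.d. erasures the region of [3], [4] is within a logarithmic factor of the cut-set bound. To our knowledge, no earlier scheme achieves a gain polynomial in $K$ with polynomial complexity, even on the benchmark channel.

Passing through phases whose messages interest more and more clients is the idea of [3], [4], [9]. Its kinship with coded caching [10] is used in [11], [12], where the caches are filled beforehand. In our setting the clients start with no side information.

Lemma 1 below is a placement-and-delivery structure of the type formalized in [13]. Shanmugam, Tulino, and Dimakis [14] obtained small structures of this type from the induced matchings of [15], for cache fractions at least $K^{-\epsilon}$ with $\epsilon$ small. We need fractions down to about $1/K$. We therefore adapt the modular sums over nearly disjoint sets of Fischer et al. [16], using designs as in [17], and give a full proof. The lemma is only a tool here.

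Our scheduler uses the max-weight principle [18]. Selecting a receiver after the ACK also appears in diversity routing [19].

## II. Problem Formulation and Existing Results

We write $[n]=\{1,\dots,n\}$ and $(a)^+=\max(a,0)$. Logarithms written $\log$ are to base 2.

### A. Problem Formulation

*Dynamic Arrival:* Packets consist of $\ell$ bits and may be split. In slot $t$, $A_i(t)$ packets arrive for client $i\in[K]$. The vectors $\mathbf A(t)$ are i.i.d. with mean $\mathbf R$.

*Time-Varying Channel:* The channel quality $\mathsf{cq}(t)$ is i.i.d. on a finite set and equals $c$ with probability $f_c$. The base station observes it at the start of the slot.

*Rate Adaptation:* The base station then selects an MCS $m$ from a finite set and sends $b(m)\ge1$ packets. The $k$th packet is received by a random set $S_k\subseteq[K]$ and erased elsewhere. Given $(c,m)$, the tuple $(S_1,\dots,S_{b(m)})$ has an arbitrary fixed law and is independent of the past. The channel randomness is independent of the arrivals.

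*Acknowledgement:* The base station learns the sets $S_k$ at the end of the slot.

*Control:* MCS choices, buffer management, and packet headers may depend on arrival counts and channel observations, but not on payloads. Headers describe how packets were formed and are not counted in $\ell$. Ours will have length $o(\ell)$.

*Size Parameter:* $N\ge2$ is any known integer such that $K\le N$, $b(m)\le N$, $\sum_iA_i(t)\le N$, and

$$
\sum_c f_c\max_m \mathsf P\big(i\in S_1\cup\dots\cup S_{b(m)}\mid c,m\big)\ \ge\ \frac1N\qquad\text{for every } i. \tag{1}
$$

Following [1], we allow arbitrary encoding functions of the buffered packets. Packets may leave the buffer only if every client can still recover all its arrivals from its receptions together with its packets remaining in the buffer.

**Definition 1.** A scheme *stabilizes* $\mathbf R$ if the expected buffer size at time $t$ is $o(t)$. Its *delay* $\Delta(t)$ is the number of slots after $t$ until all packets that arrived by time $t$ have been decoded.

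### B. An Outer Bound

For $\mathbf q\in\mathbb R_+^K$, define

$$
h(\mathbf q)=\sum_c f_c\max_m\ \mathsf E\Big[\sum_{k=1}^{b(m)}\max_{i\in S_k}q_i\ \Big|\ c,m\Big], \tag{2}
$$

where a maximum over the empty set is zero. Let

$$
\mathcal P=\{\mathbf R\ge0:\ \mathbf q\cdot\mathbf R\le h(\mathbf q)\text{ for all }\mathbf q\ge0\}.
$$

This cut-set region describes a *clairvoyant* base station, which sees the reception sets before filling its packets.

**Proposition 1.** For every packet length, $\mathcal P$ contains all stabilizable rate vectors and the block-code capacity region.

*Proof.* Condition on the arrival counts and on the channel and control history up to time $t$. Fix a set $I$ of clients. By decodability, the number of arrivals for $I$ is at most the number of packets heard by some member of $I$ plus the number of buffered packets for $I$.

Take $I=\{i:q_i>\theta\}$ and integrate over $\theta\ge0$. A packet with reception set $S$ contributes $\max_{i\in S}q_i$. Taking expectations gives $t\,\mathbf q\cdot\mathbf R\le t\,h(\mathbf q)+o(t)$. For block codes, Fano's inequality gives the same inequality for each $I$ in expectation, with an $o(t)$ term in place of the buffer. ∎

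On the benchmark channel we may take $N=K$. Assigning each packet to a uniformly chosen receiver shows that $\mathcal P$ contains the symmetric vector with sum rate $1-(1-1/K)^K\ge1-1/e$.

On the other hand, for independent receptions of probability $p$, the outer bound of [3, Proposition 1] states that

$$
\sum_{j=1}^K\frac{R_{\pi(j)}}{1-(1-p)^j}\le1\qquad\text{for every permutation }\pi .
$$

Put $p=1/K$, use $1-(1-p)^j\le jp$, and average over $\pi$. The sum capacity of the benchmark channel then satisfies

$$
C_{\rm sum}\le\Big(\sum_{j=1}^K\frac1j\Big)^{-1}\le\frac1{\ln K}. \tag{3}
$$

## III. The Proposed INC Operations

### A. An Illustrative Example

Suppose three clients want packets $X$, $Y$, and $Z$. Cut each packet into thirds and prepare $P(x)=(X_x,Y_x,Z_x)$ for $x=1,2,3$. We call $x$ the *label* of $P(x)$. Transmit until the clients hold three different labels, in any order.

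Say clients 1, 2, 3 hold labels 2, 3, 1. Then the single packet

$$
(X_3\oplus Y_2,\ \ X_1\oplus Z_2,\ \ Y_1\oplus Z_3)
$$

lets all three decode. Every other assignment of labels admits a similar packet. Thus three outstanding packets have been reduced to one, although no transmission was aimed at a particular client.

With many clients, we repeat this reduction on its own output. The next lemma keeps the required splitting under control.

### B. A Combinatorial Tool

Fix integers $D,w\ge1$ and set

$$
n=2^D,\qquad F=(2w)^{6w^2D},\qquad \lambda=e^{2D/\sqrt w}. \tag{4}
$$

**Lemma 1.** There is a set $\mathcal G$ of size $F$ with the following property. For each $d\in\{0,\dots,D\}$, there are subsets $\mathcal Z_x\subseteq\mathcal G$ and maps $\gamma_x:\mathcal G\to\mathcal G\times\{0,1\}^d$, indexed by $x\in[n]$, such that

1. $|\mathcal Z_x|\le\lambda2^{-d}F$;
2. each $\gamma_x$ is injective;
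3. if $x\ne y$ and $\gamma_x(z)=\gamma_y(z')$, then $z\in\mathcal Z_y$.

Below, $\mathcal G$ indexes the parts of a piece of data, $\mathcal Z_x$ lists the parts carried under label $x$, and $\gamma_x$ specifies which parts are XORed together.

*Proof. Step 1: Nearly disjoint sets.* Consider words of length $wD$ over the alphabet $[6w]$. The fraction of words that agree with a given word in at least $D$ positions is at most

$$
\binom{wD}{D}(6w)^{-D}\le(e/6)^D<1/n.
$$

We can therefore greedily choose $n$ words, any two of which agree in fewer than $D$ positions.

Let $\Omega=[wD]\times[6w]$, and let $B_x\subseteq\Omega$ be the set of (position, letter) pairs of word $x$. Then $|B_x|=wD$, and $|B_x\cap B_y|<D$ for $x\ne y$. Partition each $B_x$ into blocks $B_{x,1},\dots,B_{x,D}$ of size $w$.

*Step 2: Definitions.* Let $\mathcal G=\mathbb Z_{2w}^{\Omega}$. For $z\in\mathcal G$, put

$$
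\phi_{x,k}(z)=\sum_{\omega\in B_{x,k}}z(\omega)\bmod 2w\ \in\{0,\dots,2w-1\},
$$

$$
\mathcal Z_x=\Big\{z:\ \sum_{k=1}^d\big(\phi_{x,k}(z)-w+1\big)^+\le D\Big\}.
$$

Define $\gamma_x(z)=(g,\tau)$ as follows. For $k\le d$, let $\tau_k=1$ if $\phi_{x,k}(z)\ge w$, and $\tau_k=0$ otherwise. Let

$$
g=z-\sum_{k=1}^d\tau_k\mathbf 1_{B_{x,k}}. \tag{5}
$$

The blocks of $B_x$ are disjoint and have size $w$. Hence

$$
\phi_{x,k}(g)\le w-1\qquad\text{for all }k\le d. \tag{6}
$$

*Step 3: Properties 2 and 3.* Equation (5) recovers $z$ from $(x,g,\tau)$, which proves property 2.

Suppose $\gamma_x(z)=\gamma_y(z')=(g,\tau)$ with $x\ne y$. Then $z=g+\mathbf 1_{B}$ for some $B\subseteq B_x$. Apply (6) to $y$. Since reduction modulo $2w$ cannot increase a nonnegative integer,

$$
\phi_{y,k}(z)\le w-1+|B\cap B_{y,k}|\qquad(k\le d).
$$

The sum defining $\mathcal Z_y$ is thus at most $|B_x\cap B_y|<D$. This proves property 3.

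*Step 4: Property 1.* For uniform $z$, the values $\phi_{x,1}(z),\dots,\phi_{x,d}(z)$ are independent and uniform. Each summand in the definition of $\mathcal Z_x$ is zero with probability $1/2$, and takes each value in $[w]$ with probability $1/(2w)$. There are $\binom Dj$ sequences of $j$ positive integers with sum at most $D$. Consequently,

$$
\frac{|\mathcal Z_x|}{F}\le2^{-d}\sum_j\binom dj\binom Djw^{-j}
\le2^{-d}\Big(\sum_j\binom Djw^{-j/2}\Big)^2
=2^{-d}(1+w^{-1/2})^{2D}\le\lambda2^{-d}. \qquad∎
$$

### C. Encoding Steps

Fix a number of rounds $r\in[D]$ and define

$$
\Lambda=\big\lceil\lambda\,2^{\lceil D/r\rceil}\big\rceil,\qquad d_j=\big(D-j\lceil D/r\rceil\big)^+\quad(0\le j\le r). \tag{7}
$$

Thus $d_0=D$, $d_r=0$, and $d_{j-1}-d_j\le\lceil D/r\rceil$. Since $\lambda\le n^{3/\sqrt w}$,

$$
\Lambda\le4\,n^{1/r+3/\sqrt w}. \tag{8}
$$

Assume $\ell\ge\Lambda F^{r-1}$. Let $s$ be the largest multiple of $F^{r-1}$ not exceeding $\ell/\Lambda$, so that

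$$
\ell/(2\Lambda)\le s\le\ell/\Lambda. \tag{9}
$$

A *segment* is a string of $s$ bits addressed to one client. A *batch* consists of at most $n$ segments, and several of them may have the same destination.

After $j<r$ rounds, the encoder holds a library $\mathcal L_j$ of $2^{d_j}F^j$ pieces, each of $s/F^j$ bits. The library therefore has $2^{d_j}s$ bits. Every segment $v$ has an ordered *request list* of $F^j$ pieces of $\mathcal L_j$. Initially, $\mathcal L_0$ is the batch padded with zero pieces, and each segment requests itself.

Round $j<r$ uses Lemma 1 with $d=d_j$ and has three parts.

*Part I: Preparing the packets.* Cut every piece of $\mathcal L_{j-1}$ into $F$ equal parts indexed by $\mathcal G$. For $x\in[n]$, let $P_j(x)$ consist of the parts with indices in $\mathcal Z_x$, taken from every piece. Its length is at most

$$
\lambda2^{-d_j}\cdot2^{d_{j-1}}s\le\Lambda s\le\ell,
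$$

so it fits in one packet.

*Part II: Assigning the labels.* Transmit these packets until each segment $v$ has a label $x_j(v)$ such that its destination has received $P_j(x_j(v))$. Different segments must have different labels. Any such assignment is acceptable.

*Part III: Forming the next library.* For $a\in[F^{j-1}]$ and $\eta\in\mathcal G\times\{0,1\}^{d_j}$, define

$$
U(a,\eta)=\bigoplus_{(v,z):\ \gamma_{x_j(v)}(z)=\eta}\big(\text{part $z$ of the $a$th piece requested by }v\big), \tag{10}
$$

where an empty sum is zero. These $2^{d_j}F^j$ strings form $\mathcal L_j$. The new request list of $v$ consists of the pieces $U(a,\gamma_{x_j(v)}(z))$, in a fixed order of the pairs $(a,z)$. It has $F^j$ entries, as required.

In the last round, $P_r(x)$ is the entire library $\mathcal L_{r-1}$ for every $x$. Its length is $2^{d_{r-1}}s\le\Lambda s\le\ell$. Only Part II is performed.

### D. Decoding and Buffer Management at Receivers

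**Proposition 2.** Suppose $\ell\ge\Lambda F^{r-1}$. For any label assignments satisfying Part II in all $r$ rounds, every client decodes all its segments without error, using only XORs.

*Proof.* Fix a segment $v$. We show by downward induction that its destination knows all pieces on its request list in $\mathcal L_j$. For $j=r-1$, the last round supplies the whole library.

Assume the claim for some $j\ge1$, and fix $(a,z)$. The known string $U(a,\gamma_{x_j(v)}(z))$ contains, as one summand, part $z$ of the $a$th piece that $v$ requests from $\mathcal L_{j-1}$.

Consider any other summand $(v',z')$. Property 2 of Lemma 1 gives $v'\ne v$, so $x_j(v')\ne x_j(v)$. Property 3 then gives $z'\in\mathcal Z_{x_j(v)}$. This summand is therefore contained in $P_j(x_j(v))$ and can be cancelled.

Varying $(a,z)$ recovers the request list in $\mathcal L_{j-1}$. The list in $\mathcal L_0$ is the segment itself. ∎

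A client stores at most $rn$ distinct packets per batch and needs none of them for later batches. A header contains the round, the label, the segment destinations, and the assignments of earlier rounds. It also contains one bit per client, flipped at each batch with data for that client. When $K\le n$, this totals $O(rn\log n)$ bits.

For $r\ge2$ we have $F\le\ell$, and the greedy search in Lemma 1 examines at most $F$ words. Construction, encoding, and decoding thus take time polynomial in $n$ and $\ell$.

## IV. The Proposed Scheduling Solution

By Proposition 2, a round only requires each client to collect enough labels. A packet with an unassigned label can serve any client that hears it. The scheduler can therefore allocate receptions as a clairvoyant base station would.

### A. The Proposed Scheduler

Set

$$
\Gamma=4r\Lambda,\qquad T_0=16\,\Gamma^2N^5,\qquad T=2rT_0,
$$

and assume

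$$
n\ge17\,\Gamma^3N^6. \tag{11}
$$

**Batches:** Divide time into frames of $T$ slots. Cut each arriving packet into $2\Lambda$ segments, padding if necessary. This is possible by (9). The arrivals of one frame form a batch, which becomes available when the frame ends. Batches are served in order and leave the buffer after their $r$ rounds.

A batch has at most $2\Lambda NT=16\Gamma^3N^6$ segments. By (11), at least $N$ labels remain unassigned throughout every round. We can therefore always transmit packets with distinct unassigned labels.

Each round consists of a main stage and a cleanup stage.

**Main stage:** Divide the frame in which the batch arrived into $T_0$ groups of $2r$ slots. Let $\alpha_i(u)$ be the number of segments for client $i$ from group $u$. The scheduler replays these counts into virtual queues, starting from $\mathbf q(1)=0$. In slot $u=1,\dots,T_0$ of the round, it does the following.

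1. It observes $c$ and selects an MCS attaining the maximum in (2) for $\mathbf q(u)$.
2. After the ACKs, it *awards* each packet with $S_k\ne\emptyset$ to a client in $S_k$ with the largest $q_i(u)$. If that client has an unlabelled segment in the batch, one such segment takes the packet's label.
3. With $\mu_i(u)$ denoting the number of packets awarded to client $i$, it sets

$$
\mathbf q(u+1)=\big(\mathbf q(u)+\boldsymbol\alpha(u)-\boldsymbol\mu(u)\big)^+. \tag{12}
$$

Ties are broken by fixed rules.

**Cleanup stage:** The remaining segments are handled one at a time. In each slot, the scheduler selects the MCS that maximizes the probability that the current segment's destination receives a packet. The segment takes the label of the first packet so received.

### B. Performance Analysis

We use Kingman's bound [20] in the following form. Let $\xi_k$ be i.i.d. with negative mean and finite variance, and let $W_1=0$ and $W_{k+1}=(W_k+\xi_k)^+$. Then $W_k$ increases stochastically to a limit $W_\infty$ with

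$$
\mathsf EW_\infty\le\frac{\operatorname{Var}(\xi_1)}{2|\mathsf E\xi_1|}.
$$

**Proposition 3.** Suppose that $\ell\ge\Lambda F^{r-1}$, that (11) holds, and that $\Gamma\mathbf R\in\mathcal P$. Then at every time $t$, $\mathsf E\Delta(t)\le2T$ and the expected buffer size is at most $3NT$.

*Proof.* Represent the channel by an i.i.d. sequence whose $t$th entry lists $\mathsf{cq}(t)$ and the reception sets that each MCS would produce. Given all arrivals, every round starts at a stopping time of this sequence. The channel seen from the start of a round is therefore a fresh copy of the sequence, independent of the arrivals and of earlier rounds.

*Step 1: The main stage.* The vectors $\boldsymbol\alpha(u)$ are i.i.d. with mean $\Gamma\mathbf R$, and $\boldsymbol\alpha(u)$ is independent of $\mathbf q(u)$. The first two scheduling rules give

$$
\mathsf E[\mathbf q(u)\cdot\boldsymbol\mu(u)\mid\mathbf q(u)]=h(\mathbf q(u))\ge\mathbf q(u)\cdot\Gamma\mathbf R .
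$$

Both $\boldsymbol\alpha(u)$ and $\boldsymbol\mu(u)$ are nonnegative, with coordinate sums at most $\Gamma N$. Squaring (12) thus yields

$$
\mathsf E\|\mathbf q(u+1)\|_2^2\le\mathsf E\|\mathbf q(u)\|_2^2+2\Gamma^2N^2 .
$$

After the main stage, the number of unlabelled segments of client $i$ is

$$
\Big(\sum_u\alpha_i(u)-\sum_u\mu_i(u)\Big)^+\le q_i(T_0+1).
$$

By Cauchy–Schwarz and $K\le N$, their total $J$ satisfies $\mathsf EJ^2\le2\Gamma^2N^3T_0$.

*Step 2: The cleanup stage.* By (1), given $J$, the cleanup time $\Phi$ is stochastically dominated by a sum of $J$ independent geometric variables of mean $N$. Hence

$$
\mathsf E\Phi^2\le N^2\,\mathsf E[J^2+J]\le4\Gamma^2N^5T_0=T_0^2/4 .
$$

The service time of a batch is $\sigma=rT_0+\Phi_1+\dots+\Phi_r$. By Minkowski's inequality, the second moment of $\Phi_1+\dots+\Phi_r$ is at most $(rT_0/2)^2=T^2/16$. Therefore

$$
\mathsf E\sigma\le3T/4,\qquad\operatorname{Var}(\sigma)\le T^2/16 .
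$$

*Step 3: The queue of batches.* Different frames have independent arrivals, and each service uses fresh channel randomness. The service times $\sigma_k$ are therefore i.i.d. The waiting time of batch $k$ obeys $W_{k+1}=(W_k+\sigma_k-T)^+$, so Kingman's bound gives $\mathsf EW_k\le\mathsf EW_\infty\le T/8$.

If $t$ lies in frame $k$, Proposition 2 implies $\Delta(t)\le T+W_k+\sigma_k$. This proves the delay bound.

Finally, $W_k+\sigma_k$ is stochastically dominated by $W_\infty+\sigma$, with $\sigma$ independent of $W_\infty$. Including the current frame, the expected number of unfinished frames is at most

$$
1+\sum_{j\ge0}\mathsf P(W_\infty+\sigma>jT)\le2+\frac{\mathsf E[W_\infty+\sigma]}T\le3 .
$$

Each frame contains at most $NT$ packets. ∎

## V. The Combined Dynamic INC Solution

**Proposition 4 (Main result).** Consider any system as in Section II-A, with size parameter $N$.

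**(a)** For every $\delta\in(0,1/4]$, there are constants $N_0(\delta)$ and $a=O(\delta^{-5}\log(1/\delta))$ such that, if $N\ge N_0(\delta)$ and $\ell\ge N^a$, the proposed scheme stabilizes every $\mathbf R\in N^{-\delta}\mathcal P$.

**(b)** There is an absolute constant $N_0$ such that, if $N\ge N_0$ and $\ell\ge2^{(\log N)^7}$, the proposed scheme stabilizes every $\mathbf R\in(480\log N)^{-1}\mathcal P$.

In both cases decoding is error-free and $\sup_t\mathsf E\Delta(t)\le N^6$. Apart from the MCS selection, the work per slot is polynomial in $N$ and $\ell$. The scheme uses neither $\mathbf R$ nor the probabilities $f_c$.

*Proof.* Take $D=\lceil7\log N\rceil$, so that $N^7\le n<2N^7$.

For (a), let $r=\lceil28/\delta\rceil$ and $w=\lceil(84/\delta)^2\rceil$. By (8),

$$
\Lambda\le4n^{\delta/14}\le8N^{\delta/2}.
$$

For large $N$, we thus have $r\le D$ and $\Gamma\le32rN^{\delta/2}\le N^\delta$. Since $F=n^{6w^2\log(2w)}$, we have $\Lambda F^{r-1}\le N^a$ for some $a=O(rw^2\log w)$. We take $a\ge8$.

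For (b), let $r=D$ and $w=D^2$. Then $\lambda=e^2$, $\Lambda=15$, and $\Gamma=60D\le480\log N$. Moreover, $\log(\Lambda F^{r-1})=O(D^6\log D)$, which is at most $(\log N)^7$ for large $N$.

In both cases, $\Gamma\le N^{1/4}$ for large $N$, and hence (11) holds for large $N$. The region $\mathcal P$ is closed under scaling down, so $\Gamma\mathbf R\in\mathcal P$. Proposition 3 now gives stability and, for large $N$,

$$
\mathsf E\Delta(t)\le2T=64r\Gamma^2N^5\le N^6 .
$$

The complexity bound follows from Section III-D. The headers have $O(N^7\log^2N)=o(\ell)$ bits. ∎

By Proposition 1, both statements remain true with $\mathcal P$ replaced by the capacity region, or by the stability region over all codes and all packet lengths.

On the benchmark channel, part (a) gives sum throughput at least $(1-1/e)K^{-\delta}$, compared with $1/K$ for uncoded transmission. Part (b) gives $\Omega(1/\log K)$, which is a constant fraction of the sum capacity by (3). The same bound shows that no code can guarantee a fraction of $\mathcal P$ of larger order than $1/\log N$ on every channel.

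*Remark:* If only one MCS is available, the scheme uses no information about the channel other than $N$ and the ACKs.

### A. Extension to Block ACKs

We now ask how many feedback epochs are needed. An *$r$-round code* sends one packet per slot in rounds of fixed lengths $t_1,\dots,t_r$. The base station learns the receptions of a round only when that round ends.

The clients want independent uniform messages $M_1,\dots,M_K$ of $\beta$ bits each. Encoding and decoding functions are arbitrary. With $t=\sum_jt_j$, the sum throughput is $K\beta/(t\ell)$.

**Proposition 5.** Suppose each client receives each packet independently with probability $p$.

**(a)** Let $K\ge2^r$ and $\beta\ge4$. Every $r$-round code in which each client errs with probability at most $1/4$ has sum throughput at most

$$
\frac{2pK}{\lfloor K^{1/r}\rfloor-1}.
$$

**(b)** Fix $r\ge1$ and $\delta>0$, and let $p=1/K$. For all large $K$, there is an $r$-round XOR code with sum throughput at least $K^{-1/r-\delta}$ and error probability at most $1/K$. Its packet length is polynomial in $K$, and it uses $O(K\log K)$ slots.

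*Proof of (a).* We may condition on any randomness of the encoder. Let $\mathsf S^j$ denote all reception sets of the first $j$ rounds. Let $Y_i^j$ be the packets that client $i$ receives in those rounds, and put $V_i^j=(M_i,Y_i^j)$. Averaging over all permutations $\pi$ of $[K]$, define

$$
\psi_j(k)=\operatorname{avg}_\pi H\big(M_{\pi(k)}\ \big|\ Y^j_{\pi(k)},V^j_{\pi(1)},\dots,V^j_{\pi(k-1)},\mathsf S^j\big).
$$

This is the entropy of a random client's message when it is helped by $k-1$ random other clients. It is therefore nonincreasing in $k$. Independence of the messages gives $\psi_0(k)=\beta$. Fano's inequality gives $\psi_r(1)\le1+\beta/4\le\beta/2$.

We claim that for $1\le k\le k'\le K$,

$$
\psi_{j-1}(k')\le\psi_j(k)+\frac{k\,p\,t_j\,\ell}{k'-k+1}. \tag{13}
$$

Introduce a fictitious receiver that hears each slot of round $j$ independently with probability $1-(1-p)^k$. Let $O$ consist of the set of slots it hears and the packets in those slots.

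The packets of round $j$ are functions of the messages and $\mathsf S^{j-1}$. Thus the pooled round-$j$ observation of *any* $k$ clients has the same joint law with the messages and $\mathsf S^{j-1}$ as $O$ does. Given the pooled set of slots, the remaining details of the round-$j$ reception sets are independent of the messages and $\mathsf S^{j-1}$.

Let $\tilde\psi(l)$ be defined like $\psi_{j-1}(l)$, with this same $O$ added to the conditioning. The preceding paragraph shows that $\tilde\psi(k)=\psi_j(k)$. The function $\tilde\psi$ is also nonincreasing. Hence, for $k\le l\le k'$,

$$
\psi_{j-1}(k')-\psi_j(k)\le\psi_{j-1}(l)-\tilde\psi(l)
\le\operatorname{avg}_\pi I\big(V^{j-1}_{\pi(l)};O\ \big|\ V^{j-1}_{\pi(1)},\dots,V^{j-1}_{\pi(l-1)},\mathsf S^{j-1}\big).
$$

Sum over $l$. By the chain rule, the right-hand sides total at most $I(V_1^{j-1},\dots,V_K^{j-1};O\mid\mathsf S^{j-1})$. The slot set in $O$ is independent of these variables and of $\mathsf S^{j-1}$, and its expected size is at most $kpt_j$. This mutual information is therefore at most $kpt_j\ell$, which proves (13).

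Let $y=\lfloor K^{1/r}\rfloor\ge2$. Apply (13) with $k=y^{r-j}$ and $k'=yk$, and sum over $j$. We obtain

$$
\beta=\psi_0(y^r)\le\psi_r(1)+\frac{pt\ell}{y-1}\le\frac\beta2+\frac{pt\ell}{y-1}.
$$

Rearranging proves (a).

*Proof of (b).* Use the code of Section III with one segment per client. Let $w=\lceil(6/\delta)^2\rceil$, and let $n$ be the least power of two that is at least $eK\ln(rK^2)$. Take $\ell=4\Lambda F^{r-1}$, which is polynomial in $K$. In round $j$, send each of $P_j(1),\dots,P_j(n)$ once.

A packet is received by client $i$ alone with probability $K^{-1}(1-1/K)^{K-1}\ge1/(eK)$. Except with probability at most $rKe^{-n/(eK)}\le1/K$, every client receives such a packet in every round. These packets provide distinct labels, which the base station assigns when the round ends. Proposition 2 then guarantees decoding.

By (8) and (9), the sum throughput is

$$
\frac{Ks}{rn\ell}\ge\frac{K}{2rn\Lambda}\ge\frac{K}{8r\,n^{1+1/r+\delta/2}}.
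$$

Since $n=O(K\log K)$, this is at least $K^{-1/r-\delta}$ for large $K$. ∎

Dividing by the uncoded throughput $1/K$, the optimal gain of $r$-round codes on the benchmark channel is $K^{1-1/r+o(1)}$ for each fixed $r$.

### B. Practical Issues

*Constants:* The exponent $a$ and the thresholds on $N$ are far too large for deployed packet sizes. Proposition 4 shows that exponential complexity is not inherent in a polynomial coding gain. It does not supply a practical protocol.

*Accuracy:* The guarantees are multiplicative and do not determine the exact capacity region. They are most informative when reception probabilities are small or the MCS rates span a wide range. If every client receives every packet with probability bounded away from zero, uncoded scheduling is already within a constant factor of $\mathcal P$.

*Packet splitting:* The construction relies on all parts of a packet being received or erased together. We do not know whether a polynomial gain is possible at polynomial delay when only whole packets may be combined linearly.

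## VI. Conclusion

We have given a $K$-client INC scheme in which the beneficiary of a packet is chosen after its reception is known. For i.i.d. channel quality, with rate adaptation and arbitrary correlation among the clients, it achieves polynomial delay and throughput within $N^\delta$ of capacity using packets of polynomial length. Quasi-polynomial packets reduce the loss to $O(\log N)$. On the benchmark channel, the same code approaches the optimal exponent $1-1/r$ of the coding gain for every fixed number $r$ of Block-ACK rounds.

## References

[1] W.-C. Kuo and C.-C. Wang, "Robust and optimal opportunistic scheduling for downlink 2-flow network coding with varying channel quality and rate adaptation," arXiv:1606.04205, 2016.

[2] L. Georgiadis and L. Tassiulas, "Broadcast erasure channel with feedback: Capacity and algorithms," in *Proc. NetCod*, 2009.

[3] C.-C. Wang, "Capacity of 1-to-$K$ broadcast packet erasure channels with channel output feedback," arXiv:1010.2436, 2010.

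[4] M. Gatzianas, L. Georgiadis, and L. Tassiulas, "Multiuser broadcast erasure channel with feedback: Capacity and algorithms," arXiv:1009.1254, 2010.

[5] S. Athanasiadou, M. Gatzianas, L. Georgiadis, and L. Tassiulas, "Stable XOR-based policies for the broadcast erasure channel with feedback," arXiv:1211.5358, 2012.

[6] C.-C. Wang and J. Han, "The capacity region of two-receiver multiple-input broadcast packet erasure channels with channel output feedback," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[7] M. Heindlmaier and S. Saeedi Bidokhti, "Capacity regions of two-receiver broadcast erasure channels with feedback and memory," arXiv:1612.01487, 2016.

[8] S. Kannan and P. Viswanath, "Capacity of multiple unicast in wireless networks: A polymatroidal approach," arXiv:1111.4768, 2011.

[9] M. A. Maddah-Ali and D. Tse, "Completely stale transmitter channel state information is still very useful," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

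[10] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[11] A. Ghorbel, M. Kobayashi, and S. Yang, "Cache-enabled broadcast packet erasure channels with state feedback," arXiv:1509.02074, 2015.

[12] J. Zhang and P. Elia, "Fundamental limits of cache-aided wireless BC: Interplay of coded-caching and CSIT feedback," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[13] Q. Yan, M. Cheng, X. Tang, and Q. Chen, "On the placement delivery array design in centralized coded caching scheme," arXiv:1510.05064, 2015.

[14] K. Shanmugam, A. M. Tulino, and A. G. Dimakis, "Coded caching with linear subpacketization is possible using Ruzsa–Szemerédi graphs," arXiv:1701.07115, 2017.

[15] N. Alon, A. Moitra, and B. Sudakov, "Nearly complete graphs decomposable into large induced matchings and their applications," in *Proc. STOC*, 2012.

[16] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky, "Monotonicity testing over general poset domains," in *Proc. STOC*, 2002.

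[17] N. Nisan and A. Wigderson, "Hardness vs. randomness," *J. Comput. Syst. Sci.*, vol. 49, 1994.

[18] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, vol. 37, 1992.

[19] M. J. Neely and R. Urgaonkar, "Optimal backpressure routing for wireless networks with multi-receiver diversity," *Ad Hoc Networks*, vol. 7, 2009.

[20] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.
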